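# On the Small-Noise Limit of the Optimal Average Cost for POMDP

Claude

*Autonomous unpublished manuscript*

The optimal average cost of a finite partially observable Markov decision process (POMDP) may depend on the initial distribution. This dependence disappears if at every stage, with a small probability $\delta$, the system suffers a shock that can erase its state. We ask whether the resulting constant has a limit as $\delta\to0$. We prove that it does, for every finite POMDP and every shock kernel satisfying Doeblin's condition, whether or not the shocks are observed. The special case of observed restarts is the known convergence of the normalized optimal discounted costs. In general, however, finite-state controllers (FSC) of bounded size cannot approach the limit. In a three-state example, a near-optimal FSC needs at least order $\log(1/\delta)$ internal states, even if it is randomized and redesigned for each $\delta$. We also show that without Doeblin's condition, the optimal average cost can be independent of the initial distribution for every small $\delta$ and yet oscillate.

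*Key words:* partially observable Markov decision processes; average cost criterion; singular perturbation; finite-state controllers

## 1. Introduction.

**1.1. Average cost POMDP with rare shocks.** Let $\mathcal S=\{1,\dots,n\}$, $\mathcal Y$, and $\mathcal U$ be finite sets of states, observations, and controls, and let $g(s,u)\in[0,1]$ be the per-stage cost. A *model* $M$ is a family of matrices
$$M_{u,y}(s,s')=\mathbb P(S_{t+1}=s',\,Y_{t+1}=y\mid S_t=s,\,U_t=u).$$
A policy $\pi$ chooses $U_t$, possibly at random, on the basis of $(U_0,Y_1,\dots,U_{t-1},Y_t)$. Let $J_k^\pi(\xi)$ be its expected total cost over the first $k$ stages when $S_0$ has distribution $\xi\in\mathcal P(\mathcal S)$. The optimal liminf and limsup average costs are
$$J_-^*(\xi)=\inf_\pi\liminf_{k\to\infty}\tfrac1kJ_k^\pi(\xi),\qquad J_+^*(\xi)=\inf_\pi\limsup_{k\to\infty}\tfrac1kJ_k^\pi(\xi).$$
Distributions are row vectors, and $\xi_t$ denotes the conditional distribution of $S_t$ given the history.

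Given two models $M$ and $N$, we consider
$$M^\delta=(1-\delta)M+\delta N,\qquad 0<\delta\le1 .$$
Each transition is, independently, a *regular* transition governed by $M$ or, with probability $\delta$, a *shock* governed by $N$. Nothing is assumed about $M$. On $N$ we impose Doeblin's condition.

ASSUMPTION 1.1. *There is $\kappa>0$ such that for each control $u$, some state $s_u$ and observation $y_u$ satisfy $N_{u,y_u}(s,s_u)\ge\kappa$ for all $s$.*

The assumption holds if all entries of $N$ are positive. It also holds for *restarts*, where a shock redraws the state from a fixed distribution $\nu$. If restarts are announced by a special observation, the optimal average cost of $M^\delta$ equals the normalized optimal discounted cost of $M$ at $\nu$, with discount factor $1-\delta$. If they are hidden, there is no such reduction, because the controller must allow at every stage for a restart it has not seen.

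We will see that under Assumption 1.1 the optimal average cost of $M^\delta$ is a constant $\lambda(\delta)$. Our question is whether $\lambda(\delta)$ converges as $\delta\to0$.

**1.2. FSCs and earlier work.** An FSC has an internal state $Z_t$ in a finite set and is specified by probabilities $P(U_t\mid Z_t,Y_t)$ and $P(Z_{t+1}\mid Z_t,Y_t,U_t)$. Yu and Bertsekas [15] proved that if $J_-^*$ is constant, then $J_+^*=J_-^*$, and for each $\epsilon>0$ one FSC is $\epsilon$-optimal for all initial distributions. Every POMDP is therefore the endpoint of a segment of models covered by their theorem, and we are asking what survives at the endpoint.

For a fixed number of internal states, the best average cost of an FSC is semialgebraic in $\delta$ and so has a limit. Thus $\lambda(\delta)$ converges whenever $\epsilon$-optimal FSCs can be chosen with size independent of $\delta$. This is so in two known cases.

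- If the state is observed, one stationary policy is optimal for all small $\delta$ (Abbad and Filar [1]).
- For announced restarts, Rosenberg et al. [11] proved that the normalized optimal discounted costs of any finite POMDP converge to $J_-^*=J_+^*$. Chatterjee et al. [3] proved that FSCs approach this value from any given initial distribution.

Other related work takes $M$ to be a model in which the state does not move, so that $\delta$ is the duration of a stage (see Sorin [13]). In that setting, with observations that are deterministic functions of the state, Novikov [7] proves convergence of the optimal average cost for arbitrary $N$ by monotonicity in $\delta$. For a fixed model, sufficient conditions for a constant optimal average cost are given by Platzman [9], Hsu [6], and Chatterjee et al. [2], among others. To our knowledge, the limit has not been studied for an arbitrary $M$ with hidden shocks.

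**1.3. Scope of the paper.** We prove that $\lambda(\delta)$ always converges under Assumption 1.1. This extends the convergence of discounted costs in [11] from announced restarts to all Doeblin perturbations, by a proof that does not use [11]. We also show that the size of near-optimal FSCs can be unbounded as $\delta\to0$, so the theorem cannot be obtained by the argument just described.

Our proof uses the cost vectors of Smallwood and Sondik [12]. From Renault and Venel [10] and Venel and Ziliotto [14] we take the idea of reaching an invariant regime approximately and then remaining in it. The additional difficulty here is that the regime must also prescribe the response to shocks, which have probability zero in the limit but affect the cost at leading order. We therefore construct invariant measures on entire policy trees, which retain this response.

The convergence theorem is proved in §2. Section 3 contains three examples, and §4 states some remaining questions.

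## 2. Main results.

We compare $\lambda(\delta)$ with an optimal discounted cost whose discount rate $r\delta$ is proportional to the shock rate. The theorem follows from two facts. For fixed $r$, this cost converges as $\delta\to0$ (Proposition 2.1). As $r\to0$, it becomes constant in $\xi$, uniformly in $\delta$ (Proposition 2.2).

Let $\mathcal F$ be the class of functions on nonnegative row vectors that are pointwise infima of linear functions $\xi\mapsto\xi\alpha$ with $\alpha\in[0,1]^n$. These functions are concave and equi-Lipschitz, and $\mathcal F$ is compact under uniform convergence on $\mathcal P(\mathcal S)$. Maxima and minima are taken over $\mathcal P(\mathcal S)$, and $\operatorname{sp}(f)=\max f-\min f$.

For any model $M$ and any $\rho\in(0,1)$, the optimal discounted cost
$$v(\xi)=\min_\pi E_\xi^\pi\Big\{\sum_{t\ge0}\rho(1-\rho)^tg(S_t,U_t)\Big\}$$
belongs to $\mathcal F$ and is attained by a deterministic policy. It is the fixed point of the monotone contraction $T:\mathcal F\to\mathcal F$ given by
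$$(Tf)(\xi)=\min_u\Big[\rho\,\xi g(\cdot,u)+(1-\rho)\sum_yf(\xi M_{u,y})\Big].$$
We first record a standard consequence.

LEMMA 2.1. *For all $\xi$, $\pi$, and $k$,*
$$v(\xi)-E_\xi^\pi v(\xi_k)\le\rho\Big(J_k^\pi(\xi)-\sum_{t=1}^kE_\xi^\pi v(\xi_t)\Big),\tag{1}$$
*with equality if $\pi$ is discount optimal for $\xi$. Hence $\min v\le J_-^*\le J_+^*\le\max v$.*

PROOF. The equation $v=Tv$ gives
$$Ev(\xi_t)-Ev(\xi_{t+1})\le\rho\big(Eg(S_t,U_t)-Ev(\xi_{t+1})\big),$$
with equality under an optimal policy. Summing gives (1). For the last claim, divide by $\rho k$ and let $k\to\infty$. $\square$

For $r\in(0,1)$, we write $v_{\delta,r}$ and $T_{\delta,r}$ for $v$ and $T$ in the model $M^\delta$ with $\rho=r\delta$. The first proposition does not need Assumption 1.1.

PROPOSITION 2.1. *For any models $M,N$ and any $r\in(0,1)$, the functions $v_{\delta,r}$ converge uniformly as $\delta\to0$.*

The idea is that a policy designed for one small shock rate can be slowed down to serve all much smaller rates. We extract from it a stationary regime of $M$. Entering this regime causes a small error once, and the error does not grow with the time spent there.

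Fix $r$ and a sequence $\delta_j\to0$ along which $v_j=v_{\delta_j,r}$ converges uniformly to some $v\in\mathcal F$. Let $\epsilon_j=\|v_j-v\|_\infty$. Passing to the limit in the fixed point equation gives
$$v(\xi)\le\sum_yv(\xi M_{u,y}),\qquad\forall\,\xi,u.\tag{2}$$

A *plan* $a$ assigns to every finite observation sequence $h$ a control $u_h$ and a vector $\alpha_h\in[0,1]^n$. The set $\mathcal A$ of plans is compact and metrizable in the product topology. Let $a^h$ be the subplan rooted at $h$. To *follow* $a$ is to set $A_0=a$, apply the root control of $A_t$, and set $A_{t+1}=A_t^{Y_{t+1}}$.

In the model $M^\delta$, the pair $X_t=(S_t,A_t)$ is then a Markov chain on $\mathcal S\times\mathcal A$. Its kernel $K_\delta=(1-\delta)K_0+\delta K_1$ maps continuous functions to continuous functions. Define
$$g(s,a)=g(s,u_\emptyset),\qquad\alpha(s,a)=\alpha_\emptyset(s),\qquad c_\delta=r(g-K_\delta\alpha)+(K_1-K_0)\alpha .$$
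These functions are continuous, $|c_\delta|\le2$, $|c_\delta-c_0|\le\delta$, and
$$r\delta\,g+(1-r\delta)K_\delta\alpha-\alpha=(K_0\alpha-\alpha)+\delta c_\delta.\tag{3}$$

Call a plan *$\delta$-exact* if each $\alpha_h(s)$ is the discounted cost, in $M^\delta$, of following $a^h$ from the state $s$. For such a plan, the left-hand side of (3) vanishes at every $(s,a^h)$, and $\xi\alpha_h\ge v_{\delta,r}(\xi)$ for all $\xi$ and $h$. Consequently, every limit of $\delta_j$-exact plans lies in
$$\mathcal A_v=\big\{a:\ K_0\alpha(s,a^h)=\alpha(s,a^h)\ \text{ and }\ \xi\alpha_h\ge v(\xi),\quad\forall\,s,h,\xi\big\}.$$
The set $\mathcal A_v$ contains all subplans of its members, including those at histories that are impossible in $M$.

We write $\mu(f)=\int f\,d\mu$, and measure distances between laws by $\sup_{|f|\le1}|\mu(f)-\mu'(f)|$.

LEMMA 2.2. *For each $\xi$ there is a $K_0$-invariant probability measure $\mu$ on $\mathcal S\times\mathcal A_v$ with the following properties.*

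(a) *$\mu(\alpha)=v(\xi)$ and $\mu(c_0)\le0$.*

(b) *For each $\gamma>0$, a controller started from $\xi$ in $M$ can stop at a bounded random time $\tau$, drawn at the outset, and name a plan $A\in\mathcal A_v$ such that the law of $(S_\tau,A)$ is within $\gamma$ of $\mu$.*

PROOF. Let $L_j=\lceil\sqrt{\epsilon_j+\delta_j}/\delta_j\rceil$, so that
$$L_j\to\infty,\qquad\delta_jL_j\to0,\qquad\epsilon_j/(\delta_jL_j)\to0 .$$
Let $a_j$ be the $\delta_j$-exact plan of a deterministic policy attaining $v_j(\xi)$. Follow $a_j$ from $\xi$ in the *unperturbed* model $M$, and let $\mu_j$ be the law of $X_\tau$, where $\tau$ is independent and uniform on $\{0,\dots,L_j-1\}$.

Along a subsequence, $\mu_j$ converges weakly to some $\mu$. Since $\mu_jK_0$ is within $2/L_j$ of $\mu_j$, the limit is $K_0$-invariant. Each point of its support is a limit of points in the supports of the $\mu_j$, so $\mu$ is carried by $\mathcal S\times\mathcal A_v$.

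(a) By (3) and exactness,
$$E\alpha(X_t)=v_j(\xi)-\delta_j\sum_{i<t}Ec_{\delta_j}(X_i).\tag{4}$$
Thus $|\mu_j(\alpha)-v_j(\xi)|\le2\delta_jL_j$, which gives $\mu(\alpha)=v(\xi)$. Conditioning on the history and using (2), we also have
$$E\alpha(X_t)\ge Ev_j(\xi_t)\ge Ev(\xi_t)-\epsilon_j\ge v(\xi)-\epsilon_j\ge v_j(\xi)-2\epsilon_j .$$
Taking $t=L_j$ in (4) gives $\mu_j(c_{\delta_j})\le2\epsilon_j/(\delta_jL_j)$. Hence $\mu(c_0)\le0$.

(b) Let $\bar\mu$ be the marginal of $\mu$ on $\mathcal A$, and let $f_s$ be the density of $\mu(\{s\}\times\cdot)$ with respect to $\bar\mu$. Choose nested finite partitions of $\mathcal A$ that generate the Borel sets and whose cells have $\bar\mu$-null boundaries. They can be obtained by recording more and more labels with increasing precision, using cut points that are not atoms of the labels' distributions.

By martingale convergence, one of these partitions, $\mathcal C$, satisfies
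$$\sum_s\big\|E_{\bar\mu}[f_s\mid\mathcal C]-f_s\big\|_{L^1(\bar\mu)}\le\gamma/2 .$$
By weak convergence, we can then fix $j$ with
$$\sum_s\sum_{C\in\mathcal C}|\mu_j(\{s\}\times C)-\mu(\{s\}\times C)|\le\gamma/2 .$$
The controller follows $a_j$ until time $\tau$, notes the cell $C$ containing $A_\tau$, and draws $A$ from $\bar\mu(\cdot\mid C)$. If $\bar\mu(C)=0$, it uses $\bar\mu$ in place of this conditional law. Then
$$\mathbb P(S_\tau=s,\ A\in\cdot)=\sum_C\mu_j(\{s\}\times C)\,\bar\mu(\cdot\mid C).$$
Replacing $\mu_j$ by $\mu$ on the right gives the measure with density $E_{\bar\mu}[f_s\mid\mathcal C]$. The two preceding inequalities therefore prove (b). $\square$

PROOF OF PROPOSITION 2.1. Fix $\xi$ and $\eta,\gamma\in(0,1)$. Take $\mu$ and $\tau$ from Lemma 2.2, and let $L$ bound $\tau$. These objects stay fixed as $\delta\to0$. Put $\beta=1-r\delta$ and $k=\lfloor\eta/\delta\rfloor$, which exceeds $L$ for small $\delta$.

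In the model $M^\delta$, use the controller of Lemma 2.2(b) until time $\tau$, and then follow the plan it names. For $t\ge\tau$, let $X_t$ consist of $S_t$ and the current subplan of this named plan. All such subplans belong to $\mathcal A_v$, so $Ev(\xi_k)\le E\alpha(X_k)$. Since $T_{\delta,r}^kv$ is the optimal $k$-stage cost with terminal cost $v$, telescoping (3) gives
$$
\begin{aligned}
(T_{\delta,r}^kv)(\xi)&\le\delta L+E\Big\{\sum_{t=\tau}^{k-1}r\delta\beta^tg(X_t)+\beta^k\alpha(X_k)\Big\}\\
&=\delta L+E\Big\{\beta^\tau\alpha(X_\tau)+\delta\sum_{t=\tau}^{k-1}\beta^tc_\delta(X_t)\Big\}\\
&\le3\delta L+\eta(2\eta+\delta)+E\alpha(X_\tau)+\delta\sum_{i=0}^{k-1}Ec_0(X_{\tau+i}).
\end{aligned}
$$
In the last step we used $|\beta^tc_\delta-c_0|\le2\eta+\delta$ for $t<k$, and added at most $L$ terms to the sum.

The probability of a shock before time $\tau+i$ is at most $\delta(L+i)$, and $\mu$ is $K_0$-invariant. Hence the law of $X_{\tau+i}$ is within $\gamma+2\delta(L+i)$ of $\mu$. By Lemma 2.2(a), for $i<k$,
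$$E\alpha(X_\tau)\le v(\xi)+\gamma+2\delta L,\qquad Ec_0(X_{\tau+i})\le2(\gamma+2\delta L+2\eta).$$
Letting $\delta\to0$ and then $\gamma\to0$, we obtain
$$\limsup_{\delta\to0}\,(T_{\delta,r}^kv)(\xi)\le v(\xi)+6\eta^2 .$$

The functions involved are equi-Lipschitz, so $T_{\delta,r}^kv\le v+7\eta^2$ on all of $\mathcal P(\mathcal S)$ for every sufficiently small $\delta$. Iterating this inequality yields
$$v_{\delta,r}\le v+\frac{7\eta^2}{1-\beta^k}.$$
Since $\beta^k\to e^{-r\eta}$, every limit point $\tilde v$ of $v_{\delta,r}$ satisfies $\tilde v\le v+7\eta^2/(1-e^{-r\eta})$. Letting $\eta\to0$ gives $\tilde v\le v$. As $v$ was itself an arbitrary limit point, there is only one. $\square$

We next show that the initial distribution loses its importance within order $1/\delta$ stages. This requires an argument. A shock can erase the state, but a well-informed controller may be able to tell when this happened while a poorly informed one cannot.

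PROPOSITION 2.2. *Under Assumption 1.1,*
$$\omega(r):=\sup_{0<\delta\le1}\operatorname{sp}(v_{\delta,r})\longrightarrow0\qquad\text{as }r\to0 .$$

By Assumption 1.1, we may regard a fraction $\kappa$ of the shocks as *resets*, which produce the state $s_u$ and the observation $y_u$. The types of the transitions (regular, reset, or other shock) are independent of one another and of the past.

Suppose the proposition fails. Then there are new sequences $r_j\to0$ and $\delta_j\in(0,1]$ such that $v_{\delta_j,r_j}$ converges uniformly to a nonconstant function, which we again call $v$. Put $k_j=\lceil1/\delta_j\rceil$. Until the proposition is proved, probabilities refer to $M^{\delta_j}$ unless stated otherwise. The first lemma locates a set of states that acts as a trap.

LEMMA 2.3. *Under this supposition, there are a nonempty set $B\subset\mathcal S$, a distribution $\xi^-$, and deterministic policies $\sigma_j$ such that:*

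(a) *$\mathbb P_s^{\pi_j}(S_{t_j}\notin B)\to0$ for all $s\in B$, all policies $\pi_j$, and all times $t_j\le k_j$;*

(b) *$\mathbb P_{\xi^-}^{\sigma_j}(S_{t_j}\in B)\to0$ for all times $t_j\le k_j$.*

*Moreover, $\delta_j\to0$, and no regular transition leaves $B$.*

PROOF. Let $W^+$ and $W^-$ be the sets where $v$ is maximal and minimal. For horizons up to $k_j$, the right-hand side of (1) is at most $2r_j$ in absolute value. This gives two facts, for any $t_j\le k_j$.

(i) From a point of $W^+$, under any policies, the distance from $\xi_{t_j}$ to $W^+$ tends to zero in probability.

(ii) From a point of $W^-$, under discount optimal policies, the distance from $\xi_{t_j}$ to $W^-$ tends to zero in probability.

Let $\mathcal G$ be the family of supports of points of $W^-$. A concave function that attains its minimum in the relative interior of a face is constant on that face (cf. Lemma 2.2 of [15]). Hence every distribution carried by some $G\in\mathcal G$ lies in $W^-$. Define
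$$\theta(\xi)=\max_{G\in\mathcal G}\xi(G),\qquad\theta^*=\max_{\xi\in W^+}\theta(\xi).$$
Since $v$ is nonconstant, $\theta^*<1$. We claim that $\theta^*=0$.

Otherwise, a maximizer can be written as $q=\theta^*p+(1-\theta^*)b$, with $q\in W^+$, $p\in W^-$, and $b\in\mathcal P(\mathcal S)$. Use the same deterministic policy, discount optimal for $p$, from each of $p$, $b$, and $q$. Write $k=k_j$ and $H=(Y_1,\dots,Y_k)$.

By (ii), we can choose sets $G_j(H)\in\mathcal G$ such that the events $F_j=\{S_k\in G_j(H)\}$ satisfy $\mathbb P_p(F_j)\to1$. Starting from $q$, we have $\mathbb P_q(F_j\mid H)\le\theta(\xi_k)$, so (i) gives
$$\sum_h\big[\mathbb P_q(F_j,H=h)-\theta^*\mathbb P_q(H=h)\big]^+\to0.\tag{5}$$
In particular $\limsup_j\mathbb P_q(F_j)\le\theta^*$, and therefore $\mathbb P_b(F_j)\to0$. Substituting
$$\mathbb P_q(F_j,H=h)\ge\theta^*\mathbb P_p(H=h)-\mathbb P_p(F_j^c,H=h)$$
in (5) shows that the total variation distance between the laws of $H$ under $p$ and $q$ tends to zero. The same holds for $p$ and $b$, because $\mathbb P_p-\mathbb P_q=(1-\theta^*)(\mathbb P_p-\mathbb P_b)$.

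Let $R_t$ be the event that the last reset among the first $k$ transitions is the one from time $t$ to $t+1$. This event is independent of $(Y_1,\dots,Y_t)$. Given $R_t$ and these observations, the law of $(H,S_k)$ does not depend on the initial distribution. Summing over $t$, with $R=\bigcup_tR_t$, we get
$$\mathbb P_b(F_j\cap R)-\mathbb P_p(F_j\cap R)\to0 .$$
Since $\mathbb P(R)\ge1-e^{-\kappa}$ and $\mathbb P_p(F_j)\to1$, this contradicts $\mathbb P_b(F_j)\to0$. Thus $\theta^*=0$.

Let $B$ be the union of the supports of the points of $W^+$. Then (a) follows from (i). Since $B$ meets no member of $\mathcal G$, (b) follows from (ii), for any $\xi^-\in W^-$ and its discount optimal policies $\sigma_j$.

If $\delta_j$ were bounded away from zero along a subsequence, (a) with $t_j=1$ would force $s_u\in B$ for every $u$. This contradicts (b) with $t_j=1$. So $\delta_j\to0$, and (a) with $t_j=1$ now shows that regular transitions cannot leave $B$. $\square$

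We will contradict (a) by turning the policies that avoid $B$ into a policy that escapes from it. Regard a deterministic policy $\sigma$ as a map from finite observation sequences to $\mathcal U$, and let $\sigma^h$ be its continuation after $h$. The following definitions refer to the unperturbed model $M$.

- The pair $(s,\sigma)$ is *$\ell$-safe* if, from $s$ under $\sigma$, the states $S_0,\dots,S_\ell$ lie outside $B$ with probability 1.
- The policy $\sigma$ is *$\ell$-prepared* if $(s_u,\sigma^{y_u})$ is $\ell$-safe, where $u$ is the first control of $\sigma$.
- The pair $(s,\sigma)$ is *$\ell$-ready* if, from $s$ under $\sigma$, the continuations at times $0,\dots,\ell$ are $\ell$-prepared with probability 1.

We omit $\ell$ when a property holds for all $\ell$. Thus a prepared policy stays out of $B$ after an immediate reset, and from a ready pair the policy remains prepared forever. For each $\ell$, these properties define closed subsets of compact spaces, and the subsets decrease with $\ell$.

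LEMMA 2.4. *There is a safe and ready pair $(s^*,\sigma^*)$ such that $s^*$ can be reached in $M$, in zero or more steps, from one of the states $s_u$.*

PROOF. By compactness, it suffices to find for each $\ell$ such a pair that is $\ell$-safe and $\ell$-ready. Let $m_0$ be the smallest positive entry of $M$, and put $c=m_0^\ell/8$. Take $j$ large and write $\delta=\delta_j\le1/2$ and $k=k_j$. Then $(1-\delta)^k\ge1/8$.

Run $\sigma_j$ from $\xi^-$. Let $\Sigma_t$ be its continuation at time $t$, and let $e_j=\mathbb P(S_k\in B)$, which tends to zero. Consider times $t<k-\ell$.

If $(S_t,\Sigma_t)$ is not $\ell$-safe, then with conditional probability at least $c$, all remaining transitions are regular and $S_k\in B$. Hence
$$\mathbb P\big((S_t,\Sigma_t)\text{ is not $\ell$-safe}\big)\le e_j/c.\tag{6}$$

If $\Sigma_t$ is not $\ell$-prepared, then with conditional probability at least $\kappa\delta c$, the next transition is a reset, all later ones are regular, and $S_k\in B$. These events are disjoint for different $t$, so
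$$\delta\sum_{t<k-\ell}\mathbb P(\Sigma_t\text{ is not $\ell$-prepared})\le\frac{e_j}{\kappa c}.$$

If $(S_t,\Sigma_t)$ is not $\ell$-ready, then with conditional probability at least $c$, one of $\Sigma_t,\dots,\Sigma_{t+\ell}$ is not $\ell$-prepared. Therefore
$$\delta\sum_{t<k-2\ell}\mathbb P\big((S_t,\Sigma_t)\text{ is not $\ell$-ready}\big)\le\frac{(\ell+1)e_j}{\kappa c^2}.\tag{7}$$

Finally, for $k/2\le t\le k$, the first $t$ transitions consist of one reset and $t-1$ regular transitions with probability at least $\kappa/16$. In that event $S_t$ is reachable as required. By (6) and (7), for large $j$ there is $t\in[k/2,k-2\ell)$ at which safety or readiness fails with probability less than $\kappa/16$. Some value of $(S_t,\Sigma_t)$ then has all three properties. $\square$

PROOF OF PROPOSITION 2.2. Write $\delta=\delta_j$ and $k=k_j$, with $j$ large. Let $O_t$ be the event that the first $k$ transitions are all regular, except for a reset from time $t$ to $t+1$. These events are disjoint, and each has probability at least $\kappa\delta/8$.

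Suppose first that some pair $(s,\sigma)$ with $s\in B$ is ready. From $s$ under $\sigma$, each $O_t$ implies $S_k\notin B$. Thus $\mathbb P_s^\sigma(S_k\notin B)\ge\kappa/8$, contradicting Lemma 2.3(a).

Otherwise, compactness gives $\ell\ge1$ such that no pair $(s,\sigma)$ with $s\in B$ is $\ell$-ready. In $M$, from any state of $B$, any deterministic policy then reaches an unprepared continuation within $\ell$ stages with probability at least $m_0^\ell$.

By Lemma 2.4, there are controls $u_0,\dots,u_d$ such that $u_1,\dots,u_d$ lead in $M$ from $s_{u_0}$ to $s^*$ with some probability $c'>0$. Consider a policy that works in rounds. In each round it applies $u_0,\dots,u_d$ and then follows $\sigma^*$. The next round begins as soon as the continuation of $\sigma^*$ is unprepared.

Start this policy from a state of $B$. In $M$ the state stays in $B$, so each round has conditional expected length at most $D=d+1+\ell/m_0^\ell$. By Markov's inequality, $\lfloor k/(4D)\rfloor$ rounds are completed by time $k/2$ with probability at least $1/2$. Hence, in $M$, the expected number of rounds beginning by time $k/2$ is at least $k/(8D)$.

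Now return to $M^\delta$ and condition on $O_t$, where $t\le k/2$. Up to time $t$ the process has the same law as in $M$. If a round begins at $t$, then with probability $c'$ the policy $\sigma^*$ is started in the state $s^*$. As $(s^*,\sigma^*)$ is ready and safe, that round lasts through time $k$, and $S_k\notin B$. Summing over $t$,
$$\mathbb P(S_k\notin B)\ge\frac{\kappa\delta}{8}\cdot c'\cdot\frac{k}{8D}\ge\frac{\kappa c'}{64D}.$$
This bound does not depend on $j$, which again contradicts Lemma 2.3(a). $\square$

We can now answer the question of §1.1.

THEOREM 2.1. *Let $M$ be any finite POMDP model, and let $N$ satisfy Assumption 1.1. For every $\delta\in(0,1]$, the optimal liminf and limsup average costs of $(1-\delta)M+\delta N$ equal a constant $\lambda(\delta)$, and*
$$\lambda_0=\lim_{\delta\to0}\lambda(\delta)$$
*exists. Moreover, $\lambda_0=\lim_{r\to0}\lim_{\delta\to0}v_{\delta,r}(\xi)$ for every $\xi$.*

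PROOF. By Lemma 2.1, all values of $J_-^*$ and $J_+^*$ in $M^\delta$ lie in the range of $v_{\delta,r}$, an interval of length at most $\omega(r)$. By Proposition 2.2 they coincide, and
$$|\lambda(\delta)-v_{\delta,r}(\xi)|\le\omega(r),\qquad\forall\,\delta,r,\xi .$$
By Proposition 2.1, both $\liminf_{\delta\to0}\lambda(\delta)$ and $\limsup_{\delta\to0}\lambda(\delta)$ are within $\omega(r)$ of $\lim_{\delta\to0}v_{\delta,r}(\xi)$. Let $r\to0$. $\square$

The same estimate bounds the period of the finite-history controllers constructed in [15].

COROLLARY 2.1. *Under Assumption 1.1, for each $\epsilon>0$ there is $C$ with the following property. For every $\delta\in(0,1]$, some deterministic controller that restarts every $\lceil C/\delta\rceil$ stages is $\epsilon$-optimal in $M^\delta$ for all initial distributions.*

PROOF. Choose $r$ with $4n\,\omega(r)\le\epsilon$, and put $k=\lceil1/(r\delta)\rceil$. Let $\pi$ be deterministic and discount optimal for the uniform distribution. By (1), the affine function $J_k^\pi/k-\lambda(\delta)+2\omega(r)$ is nonnegative on $\mathcal P(\mathcal S)$ and at most $4\omega(r)$ at the uniform distribution. It is therefore at most $4n\,\omega(r)$ everywhere. As in Proposition 2.2 of [15], repeating the first $k$ stages of $\pi$ gives average cost at most $\lambda(\delta)+\epsilon$. $\square$

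REMARK 2.1. The limit is the same along any curve of models $M^\delta+o(\delta)$. For fixed $r$, a coupling shows that the extra term changes $v_{\delta,r}$ by $o(1)$, and Lemma 2.1 applies to every model.

REMARK 2.2. Let $J^*$ be the optimal average cost function of $M$. Then $\min J^*\le\lambda_0\le\max J^*$. To see this, apply Lemma 2.1 to $M^\delta$ with a fixed $\rho$, let $\delta\to0$, and then let $\rho\to0$ using [11]. In particular, if $M$ itself satisfies the hypothesis of [15], then $\lambda_0=J^*$ for every $N$.

## 3. Examples.

The first example shows that hidden and announced restarts can have different limits, and that no single FSC need be near optimal for all small $\delta$.

EXAMPLE 3.1. A machine is *jammed*, *sound*, or *broken*, and there are no informative observations. In a regular transition, the control *wait* changes nothing. The control *repair* makes a jammed machine sound, breaks a sound one, and leaves a broken one broken. A shock replaces the machine by a jammed one. The cost is 0 when the machine is sound and 1 otherwise.

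If shocks were announced, one repair after each shock would give average cost $\delta$. With hidden shocks, suppose that repairs are made at times $t_1<t_2<\cdots$. The machine is jammed at time $t_i$ with probability $x_i=1-(1-\delta)^{t_i-t_{i-1}}$. The expected number of sound stages in $(t_i,t_{i+1}]$ is
$$\frac{1-\delta}{\delta}\,x_ix_{i+1}\le\frac{1-\delta}{\delta}\cdot\frac{x_i^2+x_{i+1}^2}{2},$$
with equality for equally spaced repairs. The intervals at the two ends of any horizon contribute $O(1/\delta)$ in total. Hence
$$\lambda(\delta)=1-\max_{\ell\ge1}\frac{(1-\delta)\big(1-(1-\delta)^\ell\big)^2}{\delta\ell},\qquad\lambda_0=1-\max_{x>0}\frac{(1-e^{-x})^2}{x}\approx0.593 .$$
The same calculation shows that deterministic controllers with period $o(1/\delta)$ have cost tending to 1. The order of the period in Corollary 2.1 is therefore sharp.

Every fixed FSC also has cost tending to 1. Its control process does not depend on the shocks, and a recurrent class without repairs has cost 1. In a class with repairs, the machine can be sound only if there has been a shock since the second most recent repair. The stationary probability of this event tends to zero with $\delta$. $\square$

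In the next example, redesigning the FSC for each $\delta$ is not enough. Its size must grow.

EXAMPLE 3.2. Add to Example 3.1 a control *work*, which in a regular transition breaks a jammed machine and otherwise changes nothing. The cost is now 0 for working a sound machine and 1 in all other cases. At each stage an alarm is observed with probability $9/10$ if the machine is jammed, and with probability $1/10$ otherwise. We claim that $\lambda_0\le13/45$, whereas every randomized FSC with $m$ internal states has average cost at least
$$\frac12-\frac{81^m\,\delta}{2(1-\delta)}.\tag{8}$$
It follows that for small $\delta$, a $\tfrac15$-optimal FSC needs more than $\tfrac15\ln(1/\delta)$ internal states.

For the upper bound we use Page's cumulative sum rule [8]. A counter goes up by one after an alarm, and otherwise goes down by one unless it is zero. Let $L=\lceil\log_3(1/\delta)\rceil$. The controller works when the counter is zero and waits when it is strictly between zero and $L$. When it reaches $L$, the controller repairs and clears the counter.

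Consider the process from one shock until the next. The counter reaches $L$ before any work is attempted with probability at least $(9/10)(8/9)=4/5$, and this is decided within $O(L)$ expected stages. After the repair, the counter follows a reflected random walk started at zero, which at any time is at least $l$ with probability at most $9^{-l}$. So $i$ stages after the repair, the cost is zero with probability at least $8/9-i\delta^2$. Since the time between shocks is geometric with mean $1/\delta$, the average cost is at most $1-(4/5)(8/9)+o(1)=13/45+o(1)$.

For the lower bound we use the principle of Hellman and Cover [5] that finite memory bounds likelihood ratios. Fix an FSC. Start it in internal state $z$, feed it independent observations with the law of state $s$, and terminate it with probability $\delta$ after each control. Let $\psi_s(z)$ be the probability that it applies *repair* before *work* and survives that stage.

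This is an absorption probability for a chain with $m$ transient states. By the forest formula (Freidlin and Wentzell [4], Chapter 6, Lemma 3.3), it is a ratio of two homogeneous polynomials of degree $m$ in the one-step probabilities, with fixed nonnegative coefficients. Changing $s$ changes each one-step probability by a factor between $1/9$ and $9$. Therefore
$$\psi_{\rm jammed}(z)\le81^m\,\psi_{\rm sound}(z).\tag{9}$$

The process $(S_t,U_t,Z_{t+1})$ is a finite Markov chain with kernel of the form $(1-\delta)Q_0+\delta Q_1$. The average cost from any initial distribution equals $1-w$, where $w=\sum_zw(z)$ and $w(z)=\zeta(\text{sound},\text{work},z)$ for some invariant law $\zeta$.

In the stationary chain, consider a stage at which a sound machine is worked, followed by waits and a repair, all without shocks. Each such episode ends in a distinct entry into the broken state. Entries occur at the same rate as exits, which is at most $\delta$. Hence
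$$(1-\delta)\sum_zw(z)\psi_{\rm sound}(z)\le\delta.\tag{10}$$

Invariance also gives $\zeta=\zeta Q_1\sum_{i\ge0}\delta(1-\delta)^iQ_0^i$. Thus, if the chain has law $\zeta$ just before a shock, it has law $\zeta$ just before the next one. With probability at least $2w-1$, a sound machine is being worked at both times. This requires a successful repair in between, so
$$2w-1\le\sum_zw(z)\psi_{\rm jammed}(z).$$
Together with (9) and (10), this proves (8). $\square$

The last example shows that Assumption 1.1 cannot be replaced by constancy of the optimal average cost. The use of a dyadic mismatch to produce oscillation follows Ziliotto's example [16] for two-player games.

EXAMPLE 3.3. There are no informative observations, and the controls are *toss* and *stop*. The state includes a bit $b$, which is the per-stage cost. Time is divided into trials, each beginning with two live tokens. Each toss kills each live token independently with probability $1/2$. After *stop* come two stages in which the control is ignored, and then the trial ends.

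At the end of a trial, let $i$ be the number of live tokens and $j$ the number of shocks in its last two stages. The bit is set to 0 if $(i,j)=(1,1)$, is set to 1 if $(i,j)=(2,0)$ or $(0,2)$, and is otherwise unchanged. In addition, three consecutive shocks during the tosses of a trial set the bit to 1. These rules define finite models $M$ and $N$.

For $0<\delta<1$, the optimal average cost is a constant $\lambda(\delta)$. Indeed, two tosses followed by three stops lead from any state to the beginning of a trial. A control sequence that never completes a trial has average cost 1. Finally, the value of $b$ at the beginning of a trial is immaterial, since under every control sequence it is eventually overwritten.

Consider a trial with $m$ tosses, and put $p=2^{-m}(1-\delta)$ and $q=(1-2^{-m})\delta$. Independently of $b$, its ending sets the bit to 0 with probability $4pq$ and to 1 with probability $p^2+q^2$. It therefore moves $\mathbb P(b=1)$ toward $\phi(p/q)$, where
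$$\phi(z)=\frac{z^2+1}{z^2+4z+1},\qquad\phi(\infty)=1 .$$
Note that $\phi(z)=\phi(1/z)$ and that $\phi$ increases on $[1,\infty]$.

Let $l$ be a positive integer. If $\delta=2^{-l-1/2}$, then $p/q\notin(1/\sqrt2,\sqrt2)$ for every $m$. Starting a trial with $b=1$, we thus have $\mathbb P(b=1)\ge\phi(\sqrt2)$ at all later times, under every policy.

If $\delta=2^{-l}$, take $m=l$ in every trial, so that $p=q$. Each ending then overwrites the bit with probability $6\delta^2(1-\delta)^2$. The three-shock rule acts with probability at most $l\delta^3=o(\delta^2)$ per trial, so the average cost tends to $\phi(1)$. Therefore
$$\liminf_{\delta\to0}\lambda(\delta)\le\frac13<\frac{3}{3+4\sqrt2}\le\limsup_{\delta\to0}\lambda(\delta).$$

Both estimates persist if we add, with probability $\delta^3$ per stage, an announced restart at the beginning of a trial with $b=1$. The lower bound holds at all times, and the policy used for the upper bound approaches its long-run cost on the time scale $l/\delta^2=o(\delta^{-3})$. Thus Theorem 2.1 also fails for general polynomial curves of models, even if each model with $\delta>0$ satisfies Doeblin's condition. $\square$

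## 4. Concluding remarks.

Arbitrarily rare shocks give any finite POMDP a constant optimal average cost, and we have shown that this constant converges as the shocks vanish along any Doeblin direction. The limit can depend on whether the shocks are announced. It exists even when near-optimal FSCs must grow without bound.

Our proofs use compactness and give no rate of convergence. We also do not know the worst-case growth of the number of internal states needed for $\epsilon$-optimality, for fixed $M$, $N$, and $\epsilon$. Example 3.2 shows that it is at least logarithmic in $1/\delta$, and it would be interesting to know whether $\delta^{-o(1)}$ states always suffice for randomized controllers.
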